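# A Short Proof of a Sufficient Condition of Optimality, up to a Threshold, for the Relative Pose Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Relative Pose problem (RPp), the motion between two calibrated cameras is estimated from matched features. Minimizing the squared epipolar error over essential matrices is non-convex, so a candidate solution calls for a certificate. Garcia-Salguero and Gonzalez-Jimenez [1] gave a sufficient condition for one. Their certificate is a set of Lagrange multipliers whose Hessian has no eigenvalue below a threshold $-\epsilon_0$, and their candidate is assumed to have cost at most $\epsilon_0$.

We give a short, self-contained proof of their theorem with the same threshold. The assumption on the cost alone makes the zero multiplier a certificate and bounds the suboptimality and the duality gap by $\epsilon_0$. Under their condition, the least-squares multiplier used by the certifier is also a certificate, by one trace identity and one triangle inequality. An example shows that, for every $\epsilon_0>0$, the hypotheses imply neither exact optimality nor a zero duality gap.

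**Index Terms**

Relative Pose problem; essential matrix; sufficient optimality condition; Lagrangian duality

## I. Introduction

Two calibrated views of a scene are related by a rotation and a translation direction, both encoded in the *essential matrix* [4]. The Relative Pose problem (RPp) asks for this matrix given $N$ feature correspondences. A usual formulation minimizes the squared epipolar error. Its feasible set is non-convex, and a local solver gives no guarantee on its output.

Semidefinite relaxations offer such guarantees when they are tight. They were developed for the RPp by Briales *et al.* [5] and Zhao [6], and later in [7]–[9]; see [10] for a recent survey. A cheaper option is the certifier of [2], [3]. It drops one of six quadratic constraints, estimates the Lagrange multipliers by least squares, and tests the smallest eigenvalue of the Hessian of the Lagrangian.

A *sufficient condition* predicts that such a test will succeed without running it. Conditions of this kind are known for rotation averaging [11] and point set registration [12]. For the RPp, one was obtained in [1, Th. 3.1], and we know of no proof other than the original. That proof bounds two blocks of the Hessian separately, each with its own change of variables and pseudo-inverse. It joins the bounds through a comparison of singular values deferred to supplementary material, and it uses Weyl's inequalities for both eigenvalues and singular values.

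### A. Contributions

We prove [1, Th. 3.1] for all six relaxations at once. As in the original proof, the eigenvalue test has a threshold $\epsilon_0$, and the candidate is feasible with cost at most $\epsilon_0$. The result has two parts.

1. The stated conclusions (existence of a certificate, optimality and strong duality, all up to the threshold) follow from the zero multiplier. The sufficient condition is not needed for them.
2. The original proof shows more: under the condition, the *least-squares* multiplier passes the test. We prove this too, with the same constants, by a single chain of inequalities.

Section IV shows that the theorem is false for every $\epsilon_0>0$ if optimality and strong duality are read exactly. The threshold is therefore a necessary part of the statement.

The plan of the second part is to bound the multipliers and then their effect on the Hessian. This plan, and the norm in which the multipliers are measured, come from [1]. The same plan appears for general quadratic programs in Cifuentes *et al.* [13, Sec. 4]. The zero multiplier is the standard certificate for noiseless data [13, Cor. 2.5]. Our observations are that it remains a certificate under the hypotheses of [1], and that a trace identity lets one norm control every block of the Hessian.

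### B. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $X\succeq Y$ when $X-Y$ is positive semidefinite, and $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The symbols $\otimes$, $\oplus$ and $\operatorname{vec}$ stand for the Kronecker product, the direct sum and column stacking. By Cauchy–Schwarz, $\|Xz\|\le\|X\|_F\|z\|$, so $X\preceq\|X\|_F I$ for symmetric $X$. The smallest singular value of a tall matrix $X$ is $\min_{\|z\|=1}\|Xz\|$.

## II. The Relative Pose Problem and Its Certifier

### A. Relative Pose problem

Let $(p_n,p'_n)$, $n=1,\dots,N$, be pairs of unit bearing vectors. For $E\in\mathbb R^{3\times3}$ and $t\in\mathbb R^3$, put $e=\operatorname{vec}(E)$ and $x=(e,t)\in\mathbb R^{12}$. The cost is

$$
f(x)=\frac1N\sum_{n=1}^N(p_n^TEp'_n)^2=e^TQ_9e,\qquad
Q_9=\frac1N\sum_{n=1}^N(p'_n\otimes p_n)(p'_n\otimes p_n)^T\succeq0 .
$$

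Normalized essential matrices are described by the constraints [6], [14]

$$
t^Tt=1,\qquad EE^T+tt^T-(t^Tt)I_3=0. \tag{1}
$$

We call $x$ *feasible* if it satisfies (1). With $Q_{12}=Q_9\oplus0_{3\times3}$, the problem is

$$
f^\star=\min\{x^TQ_{12}x:\ x\text{ feasible}\}. \tag{O}
$$

### B. Optimality certification

The first constraint is $x^TA_0x=1$, where $A_0=0_{9\times9}\oplus I_3$. The matrix equation in (1) gives one constraint for each entry $(j,k)$ with $j\le k$. A *relaxation* drops one of these six. Write the other five as $x^TA_mx=0$, with $A_1,\dots,A_5\in\mathbb S^{12}$.

Arrange their multipliers $\lambda\in\mathbb R^5$ in a matrix $B=B(\lambda)\in\mathbb S^3$. Each multiplier goes in the position of its constraint, halved if off the diagonal, and the dropped position holds zero. Then $\sum_m\lambda_mx^TA_mx=\operatorname{tr}(E^TBE)+t^TBt-(\operatorname{tr}B)\,t^Tt$ for every $x$, so

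$$
\sum_{m=1}^5\lambda_mA_m=M(B)\doteq B\oplus B\oplus B\oplus C,\qquad C\doteq B-(\operatorname{tr}B)I_3. \tag{2}
$$

The matrices $B$ and $C$ are called $B_1$ and $B_2$ in [1]. The dual of the relaxation is

$$
d^\star=\sup_{\lambda_0,\lambda}\{\lambda_0:\ Q_{12}-\lambda_0A_0-M(B(\lambda))\succeq0\}. \tag{D-R}
$$

At a feasible $x$, the quadratic form in (D-R) equals $f(x)-\lambda_0$. Hence $d^\star\le f^\star$.

Now fix a feasible $x$ with cost $\epsilon^2=f(x)$. Following [1], set $\lambda_0=\epsilon^2$, so that the Hessian of the Lagrangian is

$$
H(\lambda)=\hat Q-M(B(\lambda)),\qquad \hat Q\doteq Q_9\oplus(-\epsilon^2I_3). \tag{3}
$$

Given $\epsilon_0\ge0$, we call $\lambda$ an *$\epsilon_0$-certificate* for $x$ if

$$
H(\lambda)\succeq-\epsilon_0I_{12}. \tag{4}
$$

This is the optimality test of [1, Eqs. (20)–(22)].

For $y\in\mathbb R^{12}$, let $A(y)=[A_1y\mid\dots\mid A_5y]$, which is linear in $y$. The certifier [1, Eq. (15)] applies the test to $\lambda_{\rm LS}$, the minimum-norm least-squares solution of

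$$
A(x)\lambda=\hat Qx. \tag{5}
$$

Thus $A(x)\lambda_{\rm LS}$ is the orthogonal projection of $\hat Qx$ onto the range of $A(x)$.

## III. A Short Proof of the Sufficient Condition

Expanding the square in the definition of $C$ gives

$$
\|C\|_F^2=\|B\|_F^2-2(\operatorname{tr}B)^2+3(\operatorname{tr}B)^2=\|B\|_F^2+(\operatorname{tr}B)^2. \tag{6}
$$

In particular, $\|C\|_F^2$ is a positive definite quadratic form in $\lambda$. As in [1, Sec. III], let $P$ be any invertible $5\times5$ matrix such that

$$
\|P^{-1}\lambda\|=\|C\|_F\quad\text{for all }\lambda, \tag{7}
$$

and put $A_P(y)=A(y)P$. We take (7), the property on which the original proof rests, as the definition of $P$ for each relaxation. We have not consulted the explicit matrices listed in the supplement to [1].

**Theorem 3.1 (Sufficient Condition, up to the Threshold):** *Let $Q_9\succeq0$, let $x=(e,t)$ be feasible with cost $\epsilon^2\le\epsilon_0$, and fix any of the six relaxations.*

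*(i) The vector $\lambda=0$ is an $\epsilon_0$-certificate for $x$, and*

$$
0\le d^\star\le f^\star\le f(x)\le\epsilon_0. \tag{8}
$$

*Thus $x$ is optimal and strong duality holds, both up to $\epsilon_0$.*

*(ii) Let $x_0\in\mathbb R^{12}$, let $\sigma$ be the smallest singular value of $A_P(x_0)$, and let $\delta=\|A_P(x-x_0)\|_F$. If*

$$
\eta\doteq\sqrt{e^TQ_9^2e+\epsilon^4}+(\epsilon_0-\epsilon^2)\,\delta+\epsilon^2\sigma\ \le\ \epsilon_0\,\sigma, \tag{9}
$$

*then $\lambda_{\rm LS}$ is also an $\epsilon_0$-certificate for $x$.*

Theorem 3.1 of [1] is a special case. There $x_0=(e_0,t_0)$, where $e_0=\operatorname{vec}(E_0)$ is an eigenvector of $Q_9$ for its smallest eigenvalue and $t_0$ is a left eigenvector of $E_0$ for its smallest eigenvalue. The relaxation is the one with the largest $\sigma$. With these choices, (9) is exactly [1, Eqs. (12)–(13)].

**Corollary 3.1.1:** *If a feasible $x$ has zero cost, then every relaxation has $\lambda_{\rm LS}=0$, $H(\lambda_{\rm LS})\succeq0$ and $d^\star=f^\star=0$.*

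*Proof:* From $e^TQ_9e=0$ and $Q_9\succeq0$ we get $\hat Qx=0$, so $\lambda_{\rm LS}=0$. Apply (i) with $\epsilon_0=0$. ∎

We now prove the theorem.

*Proof of (i):* Since $Q_9\succeq0$, we have $H(0)=\hat Q\succeq-\epsilon^2I_{12}\succeq-\epsilon_0I_{12}$. For the same reason, $(\lambda_0,\lambda)=(0,0)$ is feasible for (D-R). So $d^\star\ge0$, which gives (8). ∎

*Proof of (ii):* Put $r=\|\hat Qx\|$. As $\|t\|=1$, this is the square root in (9), and the condition reads

$$
r\le(\epsilon_0-\epsilon^2)(\sigma-\delta).
$$

If $r=0$, then $\lambda_{\rm LS}=0$ and (i) applies. Otherwise $\sigma>\delta$. Put $z=P^{-1}\lambda_{\rm LS}$. By the triangle inequality, and because $A_P(x)z$ is an orthogonal projection of $\hat Qx$,

$$
(\sigma-\delta)\|z\|\ \le\ \|A_P(x_0)z\|-\|A_P(x-x_0)z\|\ \le\ \|A_P(x)z\|\ \le\ r. \tag{10}
$$

Hence $\|z\|\le\epsilon_0-\epsilon^2$. By (6) and (7), each of the four diagonal blocks of $M(B(\lambda_{\rm LS}))$ has Frobenius norm at most $\|z\|$. Therefore

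$$
H(\lambda_{\rm LS})\ \succeq\ -\epsilon^2I_{12}-\|z\|\,I_{12}\ \succeq\ -\epsilon_0I_{12}. \qquad ∎
$$

The proof of Theorem 3.1 is complete. The rest of the paper concerns its interpretation.

*Remark 1:* The certifier of [2] treats $\lambda_0$ as a sixth unknown and solves $\lambda_0A_0x+A(x)\lambda=Q_{12}x$ by least squares. Under the hypotheses of (ii), its minimum-norm solution is $(\epsilon^2,\lambda_{\rm LS})$, so the theorem covers that version too.

To see this, note that if $r=0$, then $Q_{12}x$, $\epsilon^2$ and $\lambda_{\rm LS}$ all vanish. If $r>0$, then $A(x)$ is injective, because the first two inequalities in (10) hold for every $z$. From (1) we get $E^Tt=0$, so $M(tt^T)x=0$. By injectivity, $tt^T$ lies outside the hyperplane of $\mathbb S^3$ formed by the matrices $B(\lambda)$. The range of $A(x)$ therefore contains $M(B)x$ for every $B\in\mathbb S^3$, including $M(I_3)x=x-3A_0x$.

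The residual $H(\lambda_{\rm LS})x$ is orthogonal to this range and, by feasibility, to $x$. It is thus orthogonal to $A_0x$, so $(\epsilon^2,\lambda_{\rm LS})$ solves the six normal equations. The solution is unique, since $A(x)$ is injective, $x^TA(x)=0$ and $x^TA_0x=1$.

## IV. The Meaning of the Condition: The Threshold Cannot Be Removed

The statement in [1] speaks of optimality and strong duality without qualification, and the threshold enters the test in the course of the proof. We show that the exact reading is false. We scale $x_0$ so that $\|e_0\|^2=2$ and $\|t_0\|=1$, as required by the equality $x=x_0$ in the noiseless case of [1, Cor. 3.1.1].

**Proposition 4.1:** *For every $\epsilon_0>0$, there are eight pairs of unit vectors and a feasible $x$ with the following properties. The inequalities $\epsilon^2\le\epsilon_0$ and (9) hold, with $x_0$ and the relaxation chosen as in [1]. Yet $f(x)>f^\star$, and $f^\star>d^\star$ for every relaxation.*

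*Proof:* Let $u_1,u_2,u_3$ be the standard basis and let $0<s<1$. Take the pairs

$$
(u_j,u_k)\ \ (j\ne k),\qquad (u_1+u_2,\ u_1-u_2),\qquad (u_1+u_3,\ su_1-u_3),
$$

with each vector scaled to unit length. All eight errors vanish exactly when $E$ is diagonal, $E_{11}=E_{22}$ and $E_{33}=sE_{11}$. So the kernel of $Q_9$ is a line, and

$$
E_0=\sqrt{\tfrac{2}{2+s^2}}\ \operatorname{diag}(1,1,s),\qquad t_0=u_3 .
$$

Let $x$ be the feasible point with $E=\operatorname{diag}(1,1,0)$ and $t=u_3$.

*The hypotheses hold for small $s$.* Only the last error is nonzero at $x$, and it equals $s/\sqrt{2(1+s^2)}$. As $s\to0$, we have $\epsilon^2\to0$, $Q_9e\to0$ and $x_0\to x$. Hence $\eta\to0$ for all six relaxations.

Consider the relaxation that drops the entry $(3,3)$. If $A(x)\lambda=0$, then $BE=0$, so the first two columns of $B$ vanish. Symmetry and $B_{33}=0$ then give $B=0$. Thus $A(x)$ is injective, and $\sigma$ has a positive limit for this relaxation. The largest of the six values of $\sigma$ is therefore bounded away from zero, and both hypotheses hold for small $s$.

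*The point $x$ is not optimal.* Replacing the first row of $E$ by $(\cos\theta,0,\sin\theta)$ preserves feasibility. The first seven errors vanish at $\theta=0$, and the last is a positive multiple of $s\cos\theta-\sin\theta$. So the cost has a negative derivative at $\theta=0$, and $f(x)>f^\star$.

*The duality gap is positive.* Feasible matrices have rank two and $E_0$ has rank three, so no feasible point has zero cost. By compactness, $f^\star>0$.

The matrix $T=I_3-E_0E_0^T$ is positive semidefinite and has trace one. Let $(\lambda_0,\lambda)$ be feasible for (D-R). Taking the trace of its matrix against $(e_0e_0^T)\oplus T\succeq0$ gives

$$
0\le e_0^TQ_9e_0-\lambda_0-\operatorname{tr}\!\big(B(E_0E_0^T+T)\big)+\operatorname{tr}B=-\lambda_0 .
$$

Hence $d^\star=0<f^\star$. ∎

*Remark 2:* The last computation holds for every $B\in\mathbb S^3$, so the gap persists when no constraint is dropped. On this family, the low-noise tightness asserted for that relaxation in [6, Th. 4] holds only approximately.

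## V. Conclusion

We have reproved the sufficient condition of [1] with its original threshold and constants, for any relaxation and any reference point $x_0$. For a feasible candidate of cost at most $\epsilon_0$, the zero multiplier already gives a certificate, optimality and strong duality up to $\epsilon_0$. What condition (9) adds is that the least-squares multiplier passes the same test, and this follows from the identity (6) and the chain (10). By Proposition 4.1, a guarantee of exact optimality with a positive threshold would need different hypotheses.
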